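\documentclass[10pt, journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[T1]{fontenc}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\trans}[1]{#1^{\mathsf{T}}}
\newcommand{\one}{\vect{1}}
\newcommand{\zero}{\vect{0}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{mydef}{Definition}

\begin{document}

\title{Elementary Proofs for the Complexity of Joint Routing and
Scheduling in Millimeter-Wave Cellular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A millimeter-wave backhaul network has to share a limited number of
radio chains among many multi-hop routes. Yuan, Lin, Widmer and Hollick
classified the complexity of maximum throughput fair scheduling in such
networks. The problem is solvable in polynomial time for full-duplex
radios without interference, and it is NP-hard for half-duplex radios or
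arbitrary pairwise link interference. This paper proves the whole
classification by more elementary means. For the polynomial case, the
equivalence of separation and optimization is replaced by one
determinant estimate, adapted from Yamnitsky and Levin. The resulting
algorithm calls only weighted $b$-matching and Gaussian elimination. For
the NP-hard cases, one short reduction from graph 3-coloring replaces
two separate reductions. It also shows that, in these cases, the max-min
throughput alone is NP-hard to compute, even in two-hop networks with at
most four radio chains per node and integer capacities of at most 11.
\end{abstract}

\section{Introduction}

Millimeter-wave (mmWave) cells are small, and laying fiber to each of
them is expensive. An operator may therefore wire only a few {\em macro}
base stations (BSs) and supply the remaining {\em relay} BSs over the
air, possibly through several hops. A scheduler must then divide each
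frame among sets of data streams that can be active together. In the
{\em maximum throughput fair scheduling} (MTFS) problem, it first
maximizes the throughput of the worst served relay BS and then, subject
to this, the total throughput.

Yuan, Lin, Widmer and Hollick~\cite[Theorems~1--3]{Yuan20} determined
how the complexity of MTFS depends on the radios and on interference.
Their classification, shown in Tab.~\ref{tb:class}, is the main result
that we prove again. Their approximation algorithms and their results on
special networks are not treated here.

\begin{table}[htbp]
\caption{Complexity of the MTFS problem~\cite{Yuan20}}
\label{tb:class}
\centering
\begin{tabular}{l|c|c}
 & no interference & pairwise interference \\ \hline
full-duplex & polynomial time & NP-hard \\ \hline
half-duplex & NP-hard & NP-hard
\end{tabular}
\end{table}

The original proof has three parts. The polynomial case dualizes two
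exponentially large linear programs and applies to each the equivalence
of separation and optimization of Gr\"otschel, Lov\'asz and
Schrijver~\cite{GLS81,GLS88}. The interference case invokes the
NP-hardness of fractional coloring, which~\cite{GLS81} also derives with
the ellipsoid method. The half-duplex case reduces from satisfiability,
with a cross-wired gadget of eight nodes for each variable.

Apart from linear algebra, our proof uses two classical facts: weighted
$b$-matching is solvable in polynomial time, which~\cite{Yuan20} needs as
well, and 3-coloring is NP-complete. All three NP-hard entries of
Tab.~\ref{tb:class} follow from one network and a two-paragraph
argument. In the polynomial case, the saving lies in what the proof
rests on rather than in its printed length. The ellipsoid method, linear
programming duality and the recovery of a primal solution from the dual
all disappear, and the argument that replaces them is given in full.

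We review earlier work in \S\ref{s:related} and fix the model in
\S\ref{s:model}. The polynomial-time algorithm is the subject of
\S\ref{s:fd}, the reduction that of \S\ref{s:hard}, and
\S\ref{s:conclude} concludes. The appendix contains the proofs.

\section{Related Work}
\label{s:related}

Polynomial-time link scheduling by means of matchings is due to Hajek
and Sasaki~\cite{Hajek88}. Yuan et al.\ developed it for mmWave backhaul
in~\cite{Yuan18,Yuan20}. For the related half-duplex 1-2-1 networks,
Ezzeldin et al.~\cite{Ezzeldin19} separate over the matching polytope
and then decompose the link times into matchings. These proofs rely on
the ellipsoid method. The general theory of exact optimization with an
oracle also uses simultaneous Diophantine approximation~\cite{GLS88}.
Dadush, V\'egh and Zambelli~\cite{DVZ26} avoid that tool by a recursion
around an approximate cutting plane solver. MTFS needs less, because it
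is a single matrix game in which every mixture of columns is a feasible
schedule.

The general techniques that we apply to this game are known.
Lemma~\ref{lem:update} is the update of the simplices method of
Yamnitsky and Levin~\cite{YL82}, a relative of the ellipsoid method,
with rounded multipliers. Bartels~\cite{Bartels95} showed that this
method needs rounding and is polynomial with it. Reading a solution off
the multipliers of a cutting plane method follows the idea of accuracy
certificates~\cite{NOR10}. Merging two objectives with a large weight
and rounding to a vertex are standard devices~\cite{Schrijver86}. What
we add is an arrangement in which one invariant produces the schedule
directly.

Our reduction keeps two ideas from the half-duplex proof
in~\cite{Yuan20}: a tight throughput target keeps nodes with one radio
chain permanently busy, and symmetric timeslots equalize throughput.
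Representing a coloring by three copies of each vertex is the familiar
product of a graph with a triangle. Since colors can be shifted
cyclically, the symmetry comes for free and needs no gadget.

\section{System Model}
\label{s:model}

We use the downlink model of~\cite{Yuan20}. The input is a
{\em directed network} $D$, that is, a loopless directed multigraph
whose vertices are macro BSs and $k\ge1$ relay BSs. No arc enters a
macro BS. Each arc $e$ is a data stream with a rational capacity
$c(e)>0$, and each node $v$ has $r(v)\ge1$ radio frequency (RF) chains.

The arcs from $u$ to $v$ form a {\em link}. Under realistic single-user
spatial multiplexing (REAL-SU-SM), a link has at most
$\min(r(u),r(v))$ arcs. In the special case MAX-SU-SM, it has exactly
this many, all of equal capacity.

\subsection{Scheduling Constraints}

A {\em slot} is a set $J$ of arcs of which at most $r(v)$ are incident
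to any node $v$. With full-duplex radios and no interference (the NI
model), nothing else is required, so the slots are the {\em simple
$b$-matchings} of $D$ for $b=r$. With half-duplex radios, no node may
have both an incoming and an outgoing arc in $J$. Under pairwise link
interference (the PI model), the input lists arbitrary pairs of
vertex-disjoint links, and $J$ may not use both links of a listed pair.
Let $\mathcal{J}$ be the set of slots, including the empty one.

\subsection{Optimization Goal}

A {\em schedule} is a vector $\vect{y}\ge\zero$ that assigns a duration
to each slot. It is stored as the list of its nonzero entries. Its
length is $|\vect{y}|=\sum_J y_J$, and it is a {\em unit time} schedule
if $|\vect{y}|=1$. Let $\mat{A}$ be the $k\times|\mathcal{J}|$ matrix
whose $(v,J)$ entry is the capacity of the arcs of $J$ entering the
relay BS $v$, less the capacity of those leaving it. A unit time
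schedule $\vect{t}$ gives $v$ the throughput $(\mat{A}\vect{t})_v$. We
write
\begin{equation*}
\theta(\vect{t})=\min_v(\mat{A}\vect{t})_v,\qquad
T(\vect{t})=\trans{\one}\mat{A}\vect{t},
\end{equation*}
where $\one$ is the all-one vector. Arcs between relay BSs cancel in the
{\em network throughput} $T(\vect{t})$, which is therefore the amount of
data sent by the macro BSs.

\begin{mydef}[MTFS Problem]
The {\em max-min throughput} $\theta^*$ is the maximum of
$\theta(\vect{t})$ over all unit time schedules. The MTFS problem asks
for a unit time schedule that maximizes $T(\vect{t})$ subject to
$\theta(\vect{t})=\theta^*$.
\end{mydef}

\section{Optimal Scheduling for Full-Duplex Radios Under the NI Model}
\label{s:fd}

\begin{thm}
\label{thm:fd}
For full-duplex networks under the NI model, the MTFS problem is
solvable in polynomial time. The schedule found has at most $k$ slots.
\end{thm}
\begin{proof}
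Run Alg.~\ref{alg:main} and apply Lemma~\ref{lem:round} to its output.
The analysis is in Appendix~\ref{app:fd}.
\end{proof}

We use the following form of Edmonds' theorem~\cite{Edmonds65},
\cite[Chap.~33]{Schrijver03}: given a multigraph with degree bounds $b$
and rational edge weights, a simple $b$-matching of maximum weight can
be found in polynomial time.

\subsection{Merging the Two Objectives}

Scale the capacities to integers and set
\begin{equation*}
U=1+\sum_e c(e),\quad \Delta=(k+1)!\,U^{k+1},\quad N=2U\Delta^2 .
\end{equation*}
These numbers have polynomially many bits. Let
$\mat{W}=(N\mat{I}+\one\trans{\one})\mat{A}$, with columns $\vect{w}_J$.
Its entries have absolute value at most $R=(N+1)U$. The {\em value} of a
unit time schedule is
\begin{equation*}
N\theta(\vect{t})+T(\vect{t})=\min_v(\mat{W}\vect{t})_v .
\end{equation*}
Let $z^*$ be the largest value. The empty slot shows that $z^*\ge0$.

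\begin{lem}
\label{lem:round}
A rational unit time schedule of value greater than $z^*-\Delta^{-2}$
can be converted in polynomial time into an optimal MTFS schedule with
at most $k$ slots.
\end{lem}
\begin{proof}
See Appendix~\ref{app:round}.
\end{proof}

The matrix $\mat{W}$ is never written out. Given a vector $\vect{p}$
with $\trans{\vect{p}}\one=1$, put $\pi_v=Np_v+1$ at relay BSs and
$\pi_v=0$ at macro BSs. Then
\begin{equation}
\label{eq:price}
\trans{\vect{p}}\vect{w}_J=\sum_{e=(u,v)\in J}c(e)(\pi_v-\pi_u),
\end{equation}
so one weighted simple $b$-matching computation finds a slot that
maximizes $\trans{\vect{p}}\vect{w}_J$.

\subsection{Growing a Schedule of Bounded Deficit}

\begin{mydef}[Deficit Pair]
A vector $\vect{d}\in\mathbb{Q}^k$ and a schedule $\vect{y}$ of any
length form a {\em deficit pair} if
\begin{equation}
\label{eq:deficit}
\mat{W}\vect{y}+\vect{d}\ \ge\ z^*|\vect{y}|\,\one .
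\end{equation}
\end{mydef}

Nonnegative combinations of deficit pairs are deficit pairs. We want a
very long schedule with deficit $\one$, since compressing it to unit
time makes the deficit negligible. To find one, we keep $k$ deficit
pairs whose vectors sum to $\one$ and make the determinant of these
vectors grow. This will force the schedules to become long. Set
$\delta=1/(4k^3)$.

\begin{lem}
\label{lem:update}
Let $k\ge2$, let $\vect{d}_1,\dots,\vect{d}_k$ be a basis of
$\mathbb{Q}^k$ with sum $\one$, and let
$\vect{g}=\sum_i\lambda_i\vect{d}_i\ne\zero$ with $\sum_i\lambda_i\le0$.
One can compute in polynomial time nonnegative combinations
$\vect{d}'_1,\dots,\vect{d}'_k$ of
$\vect{d}_1,\dots,\vect{d}_k,\vect{g}$ that have sum $\one$ and satisfy
\begin{equation*}
|\det(\vect{d}'_1,\dots,\vect{d}'_k)|\ge
\exp(\delta/2)\,|\det(\vect{d}_1,\dots,\vect{d}_k)| .
\end{equation*}
All but one of them have the form $\vect{d}'_i=\mu_i\vect{d}_i$, where
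$\mu_i\in[\frac12,\frac32]$ is an integer multiple of $\delta^2$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:update}.
\end{proof}

Alg.~\ref{alg:main} repeats this update
$s=8k^4\lceil\log_2(k(1+R\Delta^2))\rceil$ times. It does not need to
know $z^*$. The unit vectors of $\mathbb{Q}^k$ are denoted by
$\vect{u}_1,\dots,\vect{u}_k$.

\begin{algorithm}[!t]
\small
$(\vect{d}_i,\vect{y}_i)\leftarrow(\vect{u}_i,\zero)$ for
$i=1,\dots,k$\;
\For{$s$ rounds}{
  Solve $\trans{\vect{p}}\vect{d}_i=1/k$, $i=1,\dots,k$, for
  $\vect{p}$\;
  \eIf{$p_v<0$ for some $v$}{
    $(\vect{g},\vect{y})\leftarrow(\vect{u}_v,\zero)$\;
  }{
    Find a slot $J$ maximizing $z=\trans{\vect{p}}\vect{w}_J$,
    using~\eqref{eq:price}\;
    $\vect{g}\leftarrow z\one-\vect{w}_J$\;
    $\vect{y}\leftarrow$ the schedule that runs $J$ for unit time\;
    \lIf{$\vect{g}=\zero$}{\Return $\vect{y}$}
  }
  Update the $\vect{d}_i$ by Lemma~\ref{lem:update}, and replace the
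  $\vect{y}_i$ by the same combinations of
  $\vect{y}_1,\dots,\vect{y}_k,\vect{y}$\;
}
\Return $\sum_i\vect{y}_i$, scaled to unit time\;
\caption{Compute a schedule of value greater than $z^*-\Delta^{-2}$}
\label{alg:main}
\end{algorithm}

\section{MTFS is NP-hard for Half-Duplex Radios or Under the PI Model}
\label{s:hard}

\begin{thm}
\label{thm:hard}
Deciding whether $\theta^*\ge1$, and hence solving MTFS, is NP-hard for
half-duplex networks under the NI model, and for both half-duplex and
full-duplex networks under the PI model. This holds even for two-hop
MAX-SU-SM networks with at most $4$ RF chains per node and integer
capacities of at most $11$.
\end{thm}
\begin{proof}
We reduce from 3-coloring, which is NP-complete for graphs of maximum
degree at most~$4$~\cite{GJS76}. The network is defined below.
Appendix~\ref{app:hard} shows that it has $\theta^*\ge1$ if and only if
the graph is 3-colorable.
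\end{proof}

Let $G=(V,E)$ be such a graph, with its edges oriented arbitrarily, and
take the colors to be $\mathbb{Z}_3$. The network has the following
nodes and arcs.
\begin{itemize}
\item For each $v\in V$ there is a macro BS $s_v$ with one RF chain. It
has a {\em feed arc} to each of three relay BSs $v_0,v_1,v_2$, which
have four RF chains each. These arcs have capacity
\begin{equation*}
c_v=3+2\deg^+(v)+\deg^-(v),
\end{equation*}
where $\deg^+$ and $\deg^-$ are the outdegree and indegree in $G$.
\item For each $e=(u,v)\in E$ and each color $i$ there is a relay BS
$e_i$ with one RF chain. It has incoming arcs of capacity $1$ from $u_i$
and $v_i$.
\end{itemize}
Under the PI model, we also let the feed arcs into $u_i$ and $v_i$
interfere, for every edge $(u,v)$ and color $i$.

Every link is a single arc and has an end with one RF chain, so the
network satisfies MAX-SU-SM, and hence REAL-SU-SM. Also $c_v\le11$. The
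capacities are chosen so that the macro BSs can supply exactly one unit
per relay BS:
\begin{equation}
\label{eq:supply}
\sum_{v\in V}c_v=3|V|+3|E|=k .
\end{equation}
For this reason the network throughput need not be tested. The
half-duplex reduction in~\cite{Yuan20} tests it together with
$\theta^*$.

\section{Conclusion}
\label{s:conclude}

We have derived the complexity classification of MTFS from weighted
$b$-matching and 3-coloring. With full-duplex radios and no
interference, repeated matching computations lengthen a schedule while
its deficit stays fixed, and a final rounding makes it optimal. This
algorithm is designed for a short analysis, and we make no claim about
its speed in practice. With half-duplex radios or arbitrary pairwise
interference, any one slot of a sufficiently good schedule for a
suitable network is a graph coloring.

\appendix

\subsection{Proof of Lemma~\ref{lem:round}}
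\label{app:round}
\begin{proof}
Consider the linear function $F=N\theta+T(\vect{t})$ on
\begin{equation*}
P=\{(\vect{t},\theta):\ \vect{t}\ge\zero,\ |\vect{t}|=1,\
\mat{A}\vect{t}\ge\theta\one\}.
\end{equation*}
A vertex of $P$ is determined by $|\mathcal{J}|+1$ independent tight
constraints, all but at most $k+1$ of which read $t_J=0$. So it uses at
most $k$ slots, and by Cramer's rule its coordinates have a common
denominator of at most $\Delta$. Consequently, the values of $F$ at two
vertices are equal or at least $\Delta^{-2}$ apart, and the same holds
for $\theta$.

Start at $(\vect{t},\theta(\vect{t}))$, where $\vect{t}$ is the given
schedule. While the current point is not a vertex, find by Gaussian
elimination a nonzero direction that keeps all tight constraints tight.
Choose its sign so that $F$ does not decrease, and move until another
constraint becomes tight. This must happen, because the only unbounded
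direction of $P$ lowers $\theta$ alone and thus lowers $F$. Unused slots
stay unused, so the number of moves is at most $k$ plus the number of
slots in $\vect{t}$. The directions depend only on the constraint
matrix, so each move adds polynomially many bits to a common
denominator.

Let $x$ be the vertex reached. Let $x^*$ be a vertex maximizing $T$ on
the bounded face $\theta=\theta^*$ of $P$; it solves MTFS. We have
$F(x)>z^*-\Delta^{-2}\ge F(x^*)-\Delta^{-2}$, hence $F(x)\ge F(x^*)$. If
$x$ had $\theta<\theta^*$, then $0\le T\le U$ would give
$F(x)\le F(x^*)-N\Delta^{-2}+U<F(x^*)$. So $x$ has $\theta=\theta^*$,
and its network throughput is at least that of $x^*$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:update}}
\label{app:update}
\begin{proof}
Let $\lambda_j$ be a largest coefficient and put
$\sigma=-\sum_{i\ne j}\lambda_i\ge\lambda_j$. Then $\sigma>0$. This is
clear if $\lambda_j>0$; otherwise no coefficient is positive, and some
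$\lambda_i$ with $i\ne j$ is negative. Scale $\vect{g}$ so that
$\sigma=1$. Now $\lambda_i\le1$ for all $i$, and therefore
$\lambda_i\ge1-k$ for $i\ne j$.

For $i\ne j$, let $\mu_i$ be $1-\delta\lambda_i$ rounded down to a
multiple of $\delta^2$. The numbers $x_i=\mu_i-1$ satisfy
$|x_i|\le k\delta\le\frac12$ and $\sum_{i\ne j}x_i\ge\delta-k\delta^2$.
With $\mu_j=0$, define
\begin{align*}
\vect{d}'_i&=\mu_i\vect{d}_i\quad(i\ne j),\\
\vect{d}'_j&=\delta\vect{g}
+\sum_{i=1}^k(1-\delta\lambda_i-\mu_i)\,\vect{d}_i .
\end{align*}
All coefficients are nonnegative, and the sum of the vectors is
unchanged. Replacing the $j$-th column by this sum in both determinants
shows that their ratio is $\prod_{i\ne j}\mu_i$. Since
$\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$,
\begin{equation*}
\sum_{i\ne j}\ln\mu_i\ \ge\ \delta-k\delta^2-k^3\delta^2\ \ge\
\delta/2 .\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fd}}
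\label{app:fd}
\begin{proof}
By Lemma~\ref{lem:round}, it suffices to show that Alg.~\ref{alg:main}
returns a schedule of value greater than $z^*-\Delta^{-2}$ in polynomial
time.

{\em Invariant.} The $(\vect{d}_i,\vect{y}_i)$ are deficit pairs, and
the $\vect{d}_i$ form a basis with sum $\one$. This is true initially.
If it holds at the start of a round, then $\trans{\vect{p}}\one=1$. In
the first branch, $(\vect{g},\vect{y})$ is a deficit pair with
$\trans{\vect{p}}\vect{g}<0$. In the second, $\vect{p}$ is a probability
vector, so a schedule $\vect{t}$ of value $z^*$ gives
$z^*\le\trans{\vect{p}}\mat{W}\vect{t}\le z$. As
$\mat{W}\vect{y}+\vect{g}=z\one$, we again have a deficit pair, now with
$\trans{\vect{p}}\vect{g}=0$. If $\vect{g}=\zero$, which is always the
case for $k=1$, the returned schedule has value $z\ge z^*$. Otherwise
the coefficients of $\vect{g}$ in the basis sum to
$k\,\trans{\vect{p}}\vect{g}\le0$, so Lemma~\ref{lem:update} applies and
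preserves the invariant.

{\em Value.} After $s$ rounds, let $\ell=\sum_i|\vect{y}_i|$. From
\eqref{eq:deficit} and $z^*\ge0$ we get
$\vect{d}_i\ge-R|\vect{y}_i|\one$. Since the $\vect{d}_i$ sum to $\one$,
all their entries have absolute value at most $1+R\ell$. Hence
\begin{equation*}
\exp(s\delta/2)\le|\det(\vect{d}_1,\dots,\vect{d}_k)|
\le\bigl(k(1+R\ell)\bigr)^k ,
\end{equation*}
and the choice of $s$ yields $\ell>\Delta^2$. Summing \eqref{eq:deficit}
over the $k$ pairs and dividing by $\ell$ shows that the output has
value at least $z^*-1/\ell>z^*-\Delta^{-2}$.

{\em Running time.} The number $s$ is polynomial in the input size. By
the last assertion of Lemma~\ref{lem:update} and
$\sum_i\vect{d}_i=\one$, the entries of the $\vect{d}_i$ are always
integer multiples of $\delta^{2s}$ of absolute value at most $(2k)^s$.
The vectors $\vect{p}$, $\vect{g}$ and the coefficients of each update
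are computed from the $\vect{d}_i$ and the input alone, so they have
polynomial size too. Each round therefore adds to the $\vect{y}_i$ at
most one new slot and, over a common denominator, polynomially many bits
per entry.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}
\begin{proof}
Suppose that a unit time schedule gives every relay BS throughput at
least $1$. By~\eqref{eq:supply}, every $s_v$ transmits at all times.
Every $e_i$ receives at all times, because its rate is at most $1$. Take
any slot of positive duration, and let $f(v)$ be the color $i$ for which
$s_v$ feeds $v_i$. Suppose that an edge $e=(u,v)$ has $f(u)=f(v)=i$.
Under the PI model, two interfering links are then active. With
half-duplex radios, $u_i$ and $v_i$ are both receiving, so neither can
transmit to $e_i$. Both are impossible, so $f$ is a proper coloring.

Conversely, let $f$ be a proper coloring. Define a slot $J_f$ in which
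each $s_v$ feeds $v_{f(v)}$ and, for each edge $e=(u,v)$, the node $e_i$
receives from $v_i$ if $i=f(u)$ and from $u_i$ otherwise. The RF chain
bounds hold. Since $f(u)\ne f(v)$ on every edge, no fed node transmits
and no two active links interfere. So $J_f$ is feasible in all three
settings. In this slot each $e_i$ has net rate $1$, and $v_0,v_1,v_2$
together have net rate $c_v-2\deg^+(v)-\deg^-(v)=3$. Run $J_f$,
$J_{f+1}$ and $J_{f+2}$ for time $1/3$ each. These slots arise from one
another by shifting the color indices, so $v_0,v_1,v_2$ get equal
shares. Every relay BS thus has throughput $1$.
\end{proof}

\end{document}
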